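# The Price of Prejudice in Appraisal Networks: Worst-Case Bounds and a Threshold at One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the assign/appraise/influence model of Mei, Friedkin, Lewis and Bullo, the mismatch between a team's workloads and its members' skills never increases. This paper determines how much of that guarantee survives when members stay attached to their initial appraisals. For positive initial appraisals and a common susceptibility to influence $\lambda<1$, we compute the exact worst-case factor by which a small initial mismatch is amplified, in terms of $\lambda$ and the initial agreement. Unless the initial appraisals are unanimous, this factor grows as the prejudice weakens. It is at most $1/(1-2\lambda)$ for $\lambda<1/2$. For each $\lambda\in[1/2,1)$, we construct three-person teams that start arbitrarily close to the optimal assignment and eventually give almost all the work to a member with almost none of the skill. For heterogeneous susceptibilities below an explicit threshold, we also find the exact supremum of the equilibrium mismatch.

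***Index terms:*** collective learning, appraisal networks, Friedkin–Johnsen dynamics, worst-case analysis, matrix Riccati equations

## 1 Introduction

### 1.1 Motivation and problem description

Teams often divide work according to what their members think of one another. Mei, Friedkin, Lewis and Bullo [1] model this process by an appraisal network that determines the workloads and is revised through performance feedback and discussion. When discussion follows DeGroot averaging [2], they show that the mismatch between workloads and skills is non-increasing. They also show that it vanishes, provided that the observation network has a globally reachable node and a conjectured lower bound on the appraisals holds [1, Theorem 7 and its proof].

Section 5(c) of [1] replaces DeGroot averaging by the Friedkin–Johnsen rule [3], under which individuals remain attached to their initial opinions. A simulation of this *prejudice model* shows that the team need not reach the optimal assignment. The size of the failure is not analyzed.

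One might expect the failure to be mild. Feedback pulls the assignment toward the true skills and prejudice pulls it toward its initial value, so a team with nearly correct initial workloads should stay nearly correct. We show that this expectation is false and determine by how much.

### 1.2 Literature review

The closest work is [1], from which we take the model and the use of the ratio of extreme relative workloads as a measure of progress. Huang et al. [4] study a related model with distributed work flows and no opinion exchange. De Pasquale and Valcher [5] include stubborn agents in a different model, where the skills themselves evolve. We know of no earlier bound on the mismatch in the prejudice model.

Stubbornness has been studied in the evolution of social power [6] and in the wisdom of crowds [7]. Bindel, Kleinberg and Oren [8] bound the worst-case social cost of Friedkin–Johnsen equilibria on fixed networks. In the model considered here, the opinions being averaged are the influence weights themselves, and they are also driven by feedback.

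Our main tool adapts two ideas from quasi-birth-and-death processes to a differential equation with feedback. One is the factorization associated with a quadratic matrix equation [9]. The other is the rank-one shift of He, Meini and Rhee [10].

### 1.3 Contribution

Throughout, the initial appraisals are positive. Firstly, for a common susceptibility $\lambda<1$ and a sufficiently small initial mismatch, we bound the mismatch at all times. The bound does not depend on the team size, the observation network, the performance function or the time scales. Four-person teams show that its first-order constant cannot be improved.

Secondly, for heterogeneous susceptibilities below a threshold set by the initial mismatch, we find the exact supremum of the equilibrium mismatch. It is approached by convergent trajectories of four-person teams.

Thirdly, for every common $\lambda\in[1/2,1)$, every admissible performance function and all time scales, we construct three-person teams that move from an almost optimal assignment to an almost entirely wrong one. Hence the guarantees of [1] have no approximate version that holds uniformly over teams under weak prejudice. All our examples satisfy the hypotheses of [1, Theorem 7] on the initial appraisals and the observation network.

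### 1.4 Organization

Section 2 presents the model and its basic properties. Section 3 treats small initial errors. Section 4 treats equilibria and collapse, and Section 5 concludes. The theorems are proved in the Appendix.

### 1.5 Preliminaries

We write $\succ,\succeq$ for entry-wise inequalities and $\mathbf 1$ for the all-ones vector. For an irreducible row-stochastic $A$, let $v_{\rm left}(A)$ be its positive left fixed vector with unit sum. If the indices are split into sets $\mathsf S$ and $\mathsf J$, then $w=v_{\rm left}(A)$ satisfies

$$
w_{\mathsf J}^\top=w_{\mathsf S}^\top A_{\mathsf{SJ}}(I-A_{\mathsf{JJ}})^{-1},\qquad
w_{\mathsf S}^\top=w_{\mathsf S}^\top\big(A_{\mathsf{SS}}+A_{\mathsf{SJ}}(I-A_{\mathsf{JJ}})^{-1}A_{\mathsf{JS}}\big). \tag{1}
$$

We also use the following standard fact.

**Lemma 1 (Persistence of convergence).** *Let $F(z,p)$ be $C^1$ on an open set and let $z_0(p)$ be continuous. Suppose that, for $p=p_0$, the solution of $\dot z=F(z,p)$ from $z_0(p)$ converges to an equilibrium with Hurwitz Jacobian. Then, for all $p$ near $p_0$, it converges to an equilibrium that is a $C^1$ function of $p$.*

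Indeed, the implicit function theorem continues the equilibrium. A quadratic Lyapunov function gives a ball of attraction whose radius is independent of $p$. By continuous dependence, the solution enters that ball.

## 2 Problem Set-up and Prejudice Dynamics

### 2.1 Model assumptions and notations

*a) Team and tasks:* The following two assumptions restate the model of [1].

**Assumption 1 (Skills, assignment and performance).** There are $n\ge2$ individuals with skills $x\succ0$, $\mathbf 1^\top x=1$. Their appraisals form a row-stochastic matrix $A$, and the assignment is $w=v_{\rm left}(A)$. Individual $i$ has performance $f(y_i)$, where $y_i=x_i/w_i$ and $f:[0,\infty)\to[0,\infty)$ is $C^1$, concave and strictly increasing.

**Assumption 2 (Feedback and prejudice).** Individual $i$ receives the signal $\phi_i=f(y_i)-\sum_k m_{ik}f(y_k)$, where the observation matrix $M$ is row-stochastic. Her susceptibility is $\lambda_i\in[0,1)$, and her attachment to her initial appraisals is $1-\lambda_i$. The initial matrix $A_0=(a^0_{ij})$ is row-stochastic and entry-wise positive.

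*b) Dynamics:* Measure time in units of the averaging time constant $\tau_{\rm ave}$ of [1], and let $\beta=\tau_{\rm ave}/\tau_{\rm app}>0$ be the relative speed of feedback. With $\Lambda=\operatorname{diag}(\lambda_i)$, $d_i=\beta a_{ii}\phi_i$ and $D=\operatorname{diag}(d_i)$, the prejudice model is

$$
\dot A=\Lambda A^2-A+(I-\Lambda)A_0+D(I-A),\qquad A(0)=A_0. \tag{2}
$$

Setting $\Lambda=I$ would give the unprejudiced model. A *team* is a choice of $(n,x,f,M,\beta,\Lambda,A_0)$ satisfying Assumptions 1 and 2. An *equilibrium* is an irreducible row-stochastic matrix at which the right-hand side of (2) vanishes. The feedback has the sign property

$$
d_j\ge0\ \text{ if } y_j=\max_k y_k,\qquad d_j\le0\ \text{ if } y_j=\min_k y_k. \tag{3}
$$

*c) Mismatch and agreement:* The *mismatch* is $\gamma=\max_k y_k/\min_k y_k$. It equals $1$ exactly at the optimal assignment $w=x$. With $u=w(0)$, the *initial agreement* is

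$$
\kappa(A_0)=\min_{i,j}a^0_{ij}/u_j\in(0,1].
$$

Thus everyone initially credits each member with at least this fraction of her initial workload. The agreement equals $1$ exactly when all rows of $A_0$ coincide.

**Table 1: Further notation**

| Symbol | Meaning |
|---|---|
| $\gamma_0$, $\gamma(t)$ | mismatch at times $0$ and $t$ |
| $U$ | $\operatorname{diag}(u)$ |
| $L$, $L_0$ | $I-A$, $I-A_0$ |
| $\nu_i$, $\mu_i$, $r_i$ | $1-\lambda_i$, $\ 1-2\lambda_i$, $\ \lambda_i/(1-\lambda_i)$ |
| $\lambda$, $\nu$, $\mu$ | the common values when $\Lambda=\lambda I$ |

### 2.2 Basic properties

Let $[0,T)$ be the maximal interval on which the solution of (2) exists and is positive. Row sums are preserved, and $\dot a_{ij}\ge-(1+\beta\|\phi\|_\infty)a_{ij}$ for all $i,j$. Therefore

$$
T<\infty\quad\Longrightarrow\quad \inf_{t<T}\min_i w_i(t)=0. \tag{4}
$$

**Theorem 2 (Existence and failure to learn).** *For every team with common susceptibility $\lambda\in[0,1)$:*

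*(i) the solution exists and is positive for all $t\ge0$;*

*(ii) $w(t)\to x$ if and only if $w(0)=x$, in which case $w(t)\equiv x$.*

The proof is in Appendix B. Since exact learning fails for every team that has anything to learn, we ask how large the error can become.

## 3 The Amplification of Small Initial Errors

### 3.1 Problem statement

For $\lambda\in[0,1)$ and $\kappa\in(0,1]$, define the *price of prejudice*

$$
\mathcal P(\lambda,\kappa)=\lim_{\varepsilon\downarrow0}\ \sup\ \frac{\gamma(t)-1}{\gamma_0-1}.
$$

The supremum is over all $t\ge0$ and all teams with common susceptibility $\lambda$, agreement $\kappa(A_0)\ge\kappa$ and $1<\gamma_0\le1+\varepsilon$. For the unprejudiced model the corresponding quantity is $1$.

Let $\rho(\lambda,\kappa)$ be the larger root of $Q(\rho)=\nu\rho^2-\mu\rho-\lambda\kappa$, and set

$$
C(\lambda,\kappa)=\frac2{\rho(\lambda,\kappa)}-1=\frac{4(1-\lambda)}{1-2\lambda+\sqrt{1-4\lambda(1-\lambda)(1-\kappa)}}-1. \tag{5}
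$$

The smaller root is nonpositive and $Q(\kappa)\le0\le Q(1)$, so $\kappa\le\rho\le1$. The roots sum to $\mu/\nu$, so also $\rho\ge\mu/\nu$.

### 3.2 Matching upper and lower bounds

**Theorem 3 (Upper bound at all times).** *Consider a team with common susceptibility $\lambda\in[0,1)$ and $\kappa(A_0)\ge\kappa>0$. If $\Gamma>1$ satisfies*

$$
C(\lambda,\kappa/\Gamma)\,(\gamma_0-1)<1-1/\Gamma, \tag{6}
$$

*then $\gamma(t)<\Gamma$ for all $t\ge0$. In particular, if $\lambda<1/2$, then, whatever the agreement,*

$$
1-\frac1{\gamma(t)}\le\frac{\gamma_0-1}{1-2\lambda}\qquad\text{for all }t\ge0.
$$

The proof is in Appendix C. Our four-person examples use the observation matrix and skills

$$
m_{24}=m_{41}=m_{13}=m_{33}=1,\qquad x\propto U\xi,\quad \xi=(1,g,g,1)^\top,\quad g\ge1. \tag{7}
$$

Node $3$ is globally reachable, and $\gamma_0=g$.

**Theorem 4 (Lower bound with four individuals).** *Fix $\lambda\in[0,1)$, $\kappa\in(0,1]$, any $f$ as in Assumption 1, and $C'<C(\lambda,\kappa)$. There are $\beta>0$ and a positive $4\times4$ matrix $A_0$ with $\kappa(A_0)=\kappa$ such that, for every $g>1$ close enough to $1$, the team (7) with common susceptibility $\lambda$ has a convergent appraisal matrix and*

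$$
\lim_{t\to\infty}\gamma(t)-1\ge C'(\gamma_0-1).
$$

The proof is in Appendix D.

**Corollary 5 (Exact price of prejudice).** *For all $\lambda\in[0,1)$ and $\kappa\in(0,1]$, we have $\mathcal P(\lambda,\kappa)=C(\lambda,\kappa)$. For $\kappa<1$, this value is strictly increasing in $\lambda$. It equals $1$ at $\lambda=0$ and tends to $2/\kappa-1$ as $\lambda\uparrow1$. As $\kappa\downarrow0$,*

$$
\mathcal P(\lambda,\kappa)\sim
\begin{cases}
1/(1-2\lambda), & \lambda<1/2,\\
2/\sqrt\kappa, & \lambda=1/2,\\
2(2\lambda-1)/(\lambda\kappa), & \lambda>1/2.
\end{cases}
$$

*Proof.* Theorem 4 gives $\mathcal P\ge C$. For $C''>C$, the choice $\Gamma=1+C''(\gamma_0-1)$ turns (6) into $C(\lambda,\kappa/\Gamma)<C''/\Gamma$. This holds for $\gamma_0$ near $1$, so $\mathcal P\le C$.

At the larger root, $\partial_\rho Q>0$, and $\partial_\lambda Q=\rho(1-\rho)+\rho-\kappa>0$ when $\kappa<1$. Hence $\rho$ strictly decreases in $\lambda$. The limits follow from (5). ∎

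## 4 Large Errors: Equilibria and Collapse

### 4.1 The worst equilibrium

At equilibrium the worst case can be found without linearizing, and the susceptibilities may differ. Let $\overline r=\max_i r_i$ and $\underline r=\min_i r_i$.

**Theorem 6 (Exact worst-case equilibrium mismatch).**

*(i) If a team satisfies $\overline r\gamma_0<1$, then each of its equilibria has mismatch*

$$
\gamma^*\le\frac{\gamma_0-\underline r}{1-\overline r\gamma_0}. \tag{8}
$$

*(ii) Let $\gamma_0\ge1$, $0\le\underline r\le\overline r<1/\gamma_0$ and $\varepsilon>0$. For suitable $f$, $\beta$ and $A_0$, a four-person team (7) with these values of $\gamma_0,\underline r,\overline r$ converges to an equilibrium whose mismatch is within $\varepsilon$ of the bound (8).*

The proof is in Appendix E. For a common susceptibility, (8) reads

$$
\frac{\gamma^*-1}{\gamma^*+1}\le\frac1{1-2\lambda}\cdot\frac{\gamma_0-1}{\gamma_0+1}.
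$$

For heterogeneous susceptibilities, part (ii) applies even when $\gamma_0=1$. A team that starts exactly at the optimum can then end with mismatch close to $(1-\underline r)/(1-\overline r)$. For fixed $\underline r$, this diverges as the largest susceptibility approaches $1/2$.

### 4.2 Collapse under weak prejudice

**Theorem 7 (Collapse with three individuals).** *Fix $\lambda\in[1/2,1)$, any $f$ as in Assumption 1, any $\beta>0$ and $\varepsilon\in(0,1)$. There is a three-person team with these $f,\beta$, common susceptibility $\lambda$ and observation matrix $m_{23}=m_{31}=m_{11}=1$, such that*

$$
\gamma_0=1+\varepsilon,\qquad x_2<\varepsilon,\qquad \liminf_{t\to\infty}w_2(t)>1-\varepsilon .
$$

*Such a team also exists with an entry-wise positive observation matrix. In contrast, every two-person team with a common susceptibility satisfies $\gamma(t)\le\gamma_0$ for all $t$.*

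The proof is in Appendix F. In these three-person teams, the total variation distance between $w$ and $x$ starts below $\varepsilon$ and eventually stays above $1-2\varepsilon$. Theorem 3 excludes this for $\lambda<1/2$ and small $\varepsilon$. So, for a common susceptibility, both the threshold $1/2$ and the team size three are optimal.

## 5 Further Discussion and Conclusion

### 5.1 The mechanism and the threshold

In Theorem 7, individual 2 compares herself with a junior colleague, individual 3, whom she slightly overrates. The junior is overloaded and performs worse. Individual 2 therefore raises her self-appraisal and scales down her appraisals of both colleagues. Without prejudice, this would relieve the junior and end the signal. With prejudice, her appraisal of the junior is continually restored, so the signal persists and keeps eroding her appraisal of individual 1.

The threshold arises because discussion treats these two appraisals differently. When individuals 1 and 2 both have self-appraisals near one, $(A^2)_{23}\approx a_{23}$ but $(A^2)_{21}\approx2a_{21}$. The net restoring rates in (2) are then $1-\lambda$ for $a_{23}$ and $1-2\lambda$ for $a_{21}$. The second rate is positive only for $\lambda<1/2$.

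### 5.2 Scope of the results

The lower bounds are worst-case statements, and our examples contain members of very small skill. The team in Theorem 7 depends on $\lambda$, so the theorem says nothing about a fixed team as $\lambda\uparrow1$. Theorem 3 is shown to be sharp only to first order in $\gamma_0-1$. We do not prove that every trajectory of (2) converges. For heterogeneous susceptibilities, our upper bound concerns equilibria only.

### 5.3 Conclusion

Prejudice can cause performance feedback to enlarge a team's initial error. For a common susceptibility, the worst-case amplification of a small error is exactly (5). It is bounded over all teams precisely when members give more weight to their initial appraisals than to the discussion.

## Appendix

### A. A factorization of the appraisal dynamics

Let $\Lambda=\lambda I$ and $\kappa(A_0)\ge\kappa$. Equation (2) becomes

$$
\dot L=\nu L_0-(D+\mu I)L-\lambda L^2. \tag{9}
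$$

The matrix $P=U^{-1}A_0^\top U$ is row-stochastic, and $P_{jk}\ge\kappa u_k$. For constants $\theta\ge0$ and $v_0\in(0,1]$, and with $D(t)$ taken from the solution of (2), define $Z(t)$ by

$$
\dot Z=(D+\mu I)Z-\nu Z^2+\lambda(I-P)+\theta Z\mathbf 1u^\top,\qquad Z(0)=I-(1-v_0)\mathbf 1u^\top. \tag{10}
$$

Put $v=Z\mathbf 1$, so that $v(0)=v_0\mathbf 1$. Also put

$$
b_{jk}=-Z_{jk}\ \ (j\ne k),\qquad \chi_j=\frac{Z_{jj}}{v_j},\qquad \ell_j=\frac1{v_j}\sum_{k\ne j}b_{jk}v_k .
$$

**Lemma 8 (Factorization).** *On any interval starting at $0$ on which $A\succ0$, $Z$ exists and $v\succ0$, the following hold.*

*(i) The matrix $S=U^{-1}Z^\top U$ satisfies $SL=L_0$, and $w=Uv/(u^\top v)$. If $Z$ is invertible, then $a_{jj}=1-[(I-P)Z^{-1}]_{jj}$.*

*(ii) For every $j$,*

$$
\dot v_j/v_j=d_j+\mu+\theta-\nu\chi_jv_j+\nu\ell_j. \tag{11}
$$

*(iii) If $\theta v_j\le\lambda\kappa$ for all $j$ throughout the interval, then $0\le b_{jk}\le Z_{jj}$, $\chi_j\ge1$, and*

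$$
(\chi_j-1)\min_kv_k\le\ell_j\le(\chi_j-1)\max_kv_k,\qquad
\dot\chi_j\le\frac{\lambda}{v_j}-\chi_j(\theta+\nu\ell_j). \tag{12}
$$

*Proof.* The involution $X\mapsto U^{-1}X^\top U$ reverses products, preserves diagonal entries and fixes $\mathbf 1u^\top$. Hence

$$
\dot S=S(D+\mu I)-\nu S^2+\lambda L_0+\theta\mathbf 1u^\top S.
$$

By (9) and $u^\top L_0=0$, the matrix $E=SL-L_0$ satisfies

$$
\dot E=-\nu SE-\lambda EL+\theta\mathbf 1u^\top E,\qquad E(0)=0.
$$

Thus $SL=L_0$. The row vector $u^\top S=(Uv)^\top$ therefore annihilates $L$, so $w\propto Uv$. Applying the involution to $L=S^{-1}L_0$ gives the formula for $a_{jj}$. This proves (i). Multiplying (10) by $\mathbf 1$ gives (ii).

For (iii), the off-diagonal entries of (10) read

$$
\dot b_{jk}=(d_j+\mu-\nu Z_{jj}-\nu Z_{kk})b_{jk}+\nu\sum_{l\ne j,k}b_{jl}b_{lk}+(\lambda P_{jk}-\theta v_ju_k).
$$

The last term is nonnegative. Regard $d$, $v$ and the diagonal of $Z$ as given functions of time. This system then preserves the nonnegative orthant, so $b_{jk}\ge0$. The identity $\sum_{k\ne j}b_{jk}=Z_{jj}-v_j=(\chi_j-1)v_j$ gives the bounds on $b_{jk}$, $\chi_j$ and $\ell_j$. Finally, (10) and (11) yield

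$$
\dot\chi_j=\frac{\lambda-(\lambda P_{jj}-\theta v_ju_j)-\nu\sum_{k\ne j}b_{jk}b_{kj}}{v_j}-\chi_j(\theta+\nu\ell_j),
$$

in which the feedback $d_j$ has cancelled. This proves (12). ∎

Below, $\xi$ denotes a positive multiple of the vector $(x_j/u_j)_j$. The ratio of its extreme entries is $\gamma_0$. By Lemma 8(i), $y$ is proportional to $(\xi_j/v_j)_j$.

### B. Proof for Theorem 2

(i) Take $\theta=0$ and $v_0=1$, and scale $\xi$ so that $1\le\xi_j\le\gamma_0$. Let $[0,T')\subseteq[0,T)$ be the maximal interval on which $Z$ exists and $v\succ0$. Suppose that $T'<\infty$.

Put $Y=\max_j\xi_j/v_j$ and $X=\max_j\chi_j$. By (3), (11) and (12), their upper right derivatives satisfy

$$
\frac{d^+Y}{dt}\le Y+\gamma_0X,\qquad \frac{d^+X}{dt}\le Y .
$$

So $X$ and $Y$ are bounded on $[0,T')$. Next, (12) gives $0\le\nu\ell_j\le\lambda/v_j-\dot\chi_j$, so each $\ell_j$ is integrable on $[0,T')$. By (3) and (11) again,

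$$
\frac{d^+}{dt}\log\max_j\frac{v_j}{\xi_j}\le1+\nu\sum_j\ell_j .
$$

Thus $v$ is bounded above and away from zero. It follows that $Z$ is bounded and that $w$ is bounded away from zero. By (4), $T>T'$. Then $Z$ extends beyond $T'$ with $v\succ0$, a contradiction.

(ii) If $w\to x$, then $D\to0$ and $x^\top L=(x-w)^\top L\to0$. By (9), the derivative of the bounded function $x^\top L$ tends to $\nu x^\top L_0$. This limit must vanish, so $x=u$.

Conversely, if $\gamma_0=1$, then (6) holds for every $\Gamma>1$, and Theorem 3 gives $w\equiv x$. The proof of Theorem 3 uses only part (i). ∎

### C. Proof for Theorem 3

*Constants.* Let $\rho=\rho(\lambda,\kappa/\Gamma)$, and set

$$
\theta=\nu\rho-\mu,\qquad g=1+\frac{1-1/\Gamma}{2/\rho-1},\qquad \omega=\rho-1+\frac1g,\qquad v_0=g\omega .
$$

By (6) and $\rho\le1$, we have $\gamma_0<g<\Gamma$. Direct substitution gives

$$
\theta\rho\Gamma=\lambda\kappa,\qquad \lambda-\theta=\nu(1-\rho),\qquad g\omega-(g-1)=\rho/\Gamma,\qquad g\omega\le\rho. \tag{13}
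$$

In particular, $\theta\ge0$, $\omega>0$ and $v_0\in(0,1]$. Scale $\xi$ so that $1<\xi_j<g$ for all $j$.

*An invariant region.* We claim that, for all $j$ and $t\ge0$,

$$
\omega\xi_j<v_j<\Gamma\omega\xi_j,\qquad \chi_j<\frac1{\omega\xi_j}. \tag{14}
$$

These inequalities hold at $t=0$, because $v_j(0)=g\omega$ and $\chi_j(0)\le1/(g\omega)$.

As long as their weak versions hold, we have $\omega\le v_k\le\Gamma g\omega\le\Gamma\rho$, and hence $\theta v_k\le\lambda\kappa$. So Lemma 8(iii) applies. It gives $|Z_{jk}|\le\chi_jv_j\le\Gamma$, which rules out blow-up. Consider a first time at which one of the inequalities (14) becomes an equality. There are three cases.

*Case 1: $v_j=\omega\xi_j$.* Then $y_j$ is maximal, so $d_j\ge0$. By (11) and (12),

$$
\frac{\dot v_j}{\nu v_j}\ge\rho-\omega-\chi_j\omega(\xi_j-1)\ge\frac1{\xi_j}-\frac1g>0 .
$$

*Case 2: $v_j=\Gamma\omega\xi_j$.* Then $y_j$ is minimal, so $d_j\le0$. Since $\chi_j\omega(g-\xi_j)\le g/\xi_j-1<g-1$, equations (11)–(13) give

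$$
\frac{\dot v_j}{\nu v_j}\le\rho-\Gamma g\omega+\Gamma\chi_j\omega(g-\xi_j)<\rho-\Gamma\big(g\omega-(g-1)\big)=0 .
$$

*Case 3: $\chi_j=1/(\omega\xi_j)$.* Then $1/v_j\le\chi_j$. By (12) and (13),

$$
\frac{\dot\chi_j}{\chi_j}\le\lambda-\theta-\nu(\chi_j-1)\omega=\nu\Big(\frac1g-\frac1{\xi_j}\Big)<0 .
$$

Each case contradicts the choice of a first time, so (14) holds for all $t\ge0$. Since $y_j\propto\xi_j/v_j$, we obtain $\gamma(t)<\Gamma$.

If $\lambda<1/2$, then $\rho\ge\mu/\nu$ gives $C(\lambda,\cdot)\le1/\mu$. So (6) holds whenever $1-1/\Gamma>(\gamma_0-1)/\mu$, which proves the last assertion. ∎

### D. Proof for Theorem 4

*The team.* Let $u=\frac12(1-\eta,1-\eta,\eta,\eta)^\top$, and form the pairs $\{1,3\}$ and $\{2,4\}$. Put $\Pi_{jk}=2u_k$ if $j$ and $k$ lie in the same pair, and $\Pi_{jk}=0$ otherwise. Define

$$
A_0=\kappa\mathbf 1u^\top+(1-\kappa)\Pi .
$$

For $\eta\in(0,1)$, this matrix is positive and row-stochastic, and $UA_0$ is symmetric. Hence $v_{\rm left}(A_0)=u$, $P=A_0$ and $\kappa(A_0)=\kappa$.

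Let $\rho=\rho(\lambda,\kappa)$, $b=1-\rho$, $\theta=\nu\rho-\mu$ and $v_0=\rho$. By Lemma 8(i), equation (10) becomes autonomous on substituting $P=A_0$ and

$$
y_j=\frac{\xi_j\,u^\top v}{v_j\,u^\top\xi},\qquad d_j=\beta\big(1-[(I-P)Z^{-1}]_{jj}\big)\phi_j .
$$

The resulting field is $C^1$ in $(Z,\eta,g)$ near any point with $\eta=0$, $g=1$, $Z$ invertible and $v\succ0$. We verify the hypotheses of Lemma 1 at $(\eta,g)=(0,1)$.

*Convergence.* Let $B$ solve

$$
\dot B=\nu B^2-B+\lambda(1-\kappa)\Pi,\qquad B(0)=b\mathbf 1u^\top .
$$

The equation $Q(\rho)=0$ is equivalent to $\nu b^2-b+\lambda(1-\kappa)=0$. So $B$ remains nonnegative with row sums $b<1$. Using $\theta\rho=\lambda\kappa$, one checks that $Z=I-B$ solves the autonomous equation, with $v\equiv\rho\mathbf 1$ and $D\equiv0$.

Since $\Pi^2=\Pi$, the matrix $B^*=b\Pi$ is an equilibrium. The difference $E=B-B^*$ obeys $\dot E=-E+\nu(BE+EB^*)$. Its maximum absolute row sum therefore decays at rate at least $1-2\nu b=\nu\rho+\theta>0$. Thus $Z\to Z^*=I-b\Pi$. The same estimate shows that the Jacobian at $Z^*$ is Hurwitz on the invariant subspace $\{E:E\mathbf 1=0\}$.

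*The remaining directions.* We have $(Z^*)^{-1}=I+(b/\rho)\Pi$, and so

$$
I-(I-P)(Z^*)^{-1}=\Pi-\frac\kappa\rho\,(\Pi-\mathbf 1u^\top).
$$

The limiting self-appraisals are therefore $1-\kappa/(2\rho)\ge1/2$ for individuals 1 and 2, and $0$ for individuals 3 and 4. Assumption 1 implies $f'(1)>0$. Put

$$
k=\beta f'(1)\Big(1-\frac\kappa{2\rho}\Big),\qquad K=k\operatorname{diag}(1,1,0,0)(I-M).
$$

Linearizing $\dot v=Dv+\nu\rho v-\nu Zv$ gives, for perturbations $\tilde v$ and $\tilde\xi$,

$$
\dot{\tilde v}=-(K+\nu Z^*)\tilde v+\rho K\tilde\xi. \tag{15}
$$

The matrix $K+\nu Z^*$ has nonpositive off-diagonal entries and row sums $\nu\rho>0$. Its negative is Hurwitz by Gershgorin's theorem. Hence the full Jacobian is Hurwitz.

By Lemma 1, for $(\eta,g)$ near $(0,1)$, the solution $Z(t)$ converges to an invertible limit that is $C^1$ in $(\eta,g)$. For $\eta>0$, the matrix $A=I-S^{-1}L_0$ then converges as well.

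*The response.* Let $\psi(\eta,g)$ be the limiting value of $y_1/y_2=v_2/(gv_1)$. Let $\zeta=\rho^{-1}\partial_gv^*$ at $(0,1)$, where $v^*$ is the limit of $v$. By (15),

$$
(K+\nu Z^*)\zeta=(-k,k,0,0)^\top .
$$

The last two rows give $\zeta_3=b\zeta_1$ and $\zeta_4=b\zeta_2$. The first two then give $\zeta_2=-\zeta_1=k/(\rho(k+\nu))$. Thus

$$
\partial_g\psi(0,1)=\frac{2k}{\rho(k+\nu)}-1 .
$$

Fix $\beta$ so large that this exceeds $C'$. Then fix $\eta>0$ so small that $\partial_g\psi(\eta,1)>C'$. By Theorem 2(ii), $\psi(\eta,1)=1$. Consequently $\lim_t\gamma(t)\ge\psi(\eta,g)\ge1+C'(g-1)$ for $g>1$ near $1$. ∎

### E. Proof for Theorem 6

(i) At an equilibrium, $(I-\Lambda)L_0=(D+I-\Lambda-\Lambda A)L$. Multiply on the left by $u^\top(I-\Lambda)^{-1}$. The left side vanishes, and the left kernel of $L$ is spanned by $w^\top$. So, for some scalar $c$,

$$
u^\top(I-\Lambda)^{-1}(D+I-\Lambda-\Lambda A)=c\,w^\top .
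$$

With $h_j=u_j/w_j$, this says that

$$
\Big(1+\frac{d_j}{\nu_j}\Big)h_j-\sum_i\frac{w_ia_{ij}}{w_j}\,r_ih_i=c\qquad\text{for all }j. \tag{16}
$$

For each $j$, the weights $w_ia_{ij}/w_j$ sum to one.

Scale $\xi$ so that $1\le\xi_j\le\gamma_0$. Let $H_+$ and $H_-$ be the largest and smallest of the numbers $\xi_jh_j$, which are proportional to $y_j$. Then $\gamma^*=H_+/H_-$ and $H_-/\gamma_0\le h_i\le H_+$ for all $i$. Evaluate (16) at a maximizing and at a minimizing index, and use (3):

$$
H_+\Big(\frac1{\gamma_0}-\overline r\Big)\le c\le H_-\Big(1-\frac{\underline r}{\gamma_0}\Big).
$$

This is (8).

(ii) *The team.* Take (7) with $g=\gamma_0$, $r_1=r_3=\overline r$ and $r_2=r_4=\underline r$. Let

$$
A_0=\begin{pmatrix}
*&\eta&\eta^2&\eta^3\\
\eta&*&\eta^3&\eta^2\\
1/2&*&\eta^3&\eta^3\\
1/2&*&\eta^3&\eta^3
\end{pmatrix},
$$

where each $*$ completes its row sum to one. Use the twelve coordinates

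$$
z_1=a_{12}/\eta,\qquad z_2=a_{21}/\eta,\qquad c_{ij}=a_{ij}/\eta^2\ \ (j=3,4),\qquad s_i=a_{i1}\ \ (i=3,4).
$$

By (1), the quantities $w_1,w_2,w_3/\eta^2,w_4/\eta^2$ extend smoothly to $\eta=0$ where $z_1,z_2>0$. The same holds for $u$ and $x$. At $\eta=0$,

$$
\frac{y_1}{y_2}=\frac{z_1}{gz_2},\qquad
\frac{y_1}{y_3}=\frac1g\Big(c_{13}+c_{23}\frac{z_1}{z_2}\Big),\qquad
\frac{y_2}{y_4}=g\Big(c_{24}+c_{14}\frac{z_2}{z_1}\Big).
$$

Where these ratios are positive, the field (2) extends in a $C^1$ manner to $\eta=0$. There, for $i=1,2$ and $j=3,4$,

$$
\dot z_i=\nu_i-(\mu_i+d_i)z_i,\qquad \dot c_{ij}=\nu_ic_{ij}(0)-(\nu_i+d_i)c_{ij},\qquad d_i=\beta\phi_i .
$$

For $i,j\in\{3,4\}$, with $\delta_{ij}$ the Kronecker symbol,

$$
\dot s_i=\nu_i(\tfrac12-s_i),\qquad
\dot c_{ij}=\lambda_i\big(s_ic_{1j}+(1-s_i)c_{2j}\big)-(1-\delta_{ij}\beta\phi_i)c_{ij}. \tag{17}
$$

Initially $z_1=z_2=c_{13}=c_{24}=1$, $s_3=s_4=1/2$, and the other $c_{ij}$ vanish.

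*The limiting trajectory.* For the moment, replace $f$ by $\log$. We have $c_{14}\equiv c_{23}\equiv0$. Hence $d_1=\beta\log(c_{13}/g)$ and $d_2=\beta\log(gc_{24})$, and

$$
\frac{\dot c_{13}}{c_{13}}=\frac{\nu_1}{c_{13}}-\nu_1-\beta\log\frac{c_{13}}g,\qquad
\frac{\dot c_{24}}{c_{24}}=\frac{\nu_2}{c_{24}}-\nu_2-\beta\log(gc_{24}).
$$

Each right-hand side has a strictly negative derivative. The solutions converge to the unique zeros $c_{13}^*\in[1,g]$ and $c_{24}^*\in[1/g,1]$. These zeros tend to $g$ and $1/g$ as $\beta\to\infty$.

At the limit, for $i=1,2$,

$$
\nu_i+d_i^*=\nu_i/c^*_{i,i+2}>0,\qquad \mu_i+d_i^*=\nu_i\big(1/c^*_{i,i+2}-r_i\big)>0,
$$

where the second inequality uses $\overline rg<1$. So $z_1$ and $z_2$ converge to positive limits, and

$$
\frac{y_1^*}{y_2^*}=\frac{1/c^*_{24}-\underline r}{g\,(1/c^*_{13}-\overline r)}\ \longrightarrow\ \frac{g-\underline r}{1-\overline rg}\qquad(\beta\to\infty).
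$$

Fix $\beta$ so that this ratio is within $\varepsilon/2$ of its limit and is at least $1$. This is possible because the limit exceeds $1$ when $g>1$, while for $g=1$ the ratio always equals $(1-\underline r)/(1-\overline r)$. Then $y_1^*\ge y_2^*\ge y_4^*$, so $\phi_4^*\le0$. Since also $\phi_3\equiv0$, the variables in (17) converge.

Order the variables as $c_{14},c_{23},c_{13},c_{24},z_1,z_2,s_3,s_4$, followed by the remaining $c_{ij}$. The Jacobian at the limit is then triangular with negative diagonal.

*Return to the model.* On the closure of this trajectory, all $y_j$ exceed some $y_->0$. Define $f(y)=y/y_-$ for $y\le y_-$, and $f(y)=1+\log(y/y_-)$ otherwise. This $f$ satisfies Assumption 1 and gives the same field near the trajectory.

By Lemma 1, for small $\eta>0$ the solution converges, and its limiting ratio $y_1/y_2$ is within $\varepsilon$ of the bound (8). The vector $w$ stays away from zero, so $A(t)\succ0$ for all $t$ by (4). The limit is positive too, since a zero entry would have derivative at least $\nu_ia^0_{ij}>0$. Its mismatch lies between $y_1/y_2$ and the bound (8). ∎

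### F. Proof for Theorem 7

*The team.* Let $g=1+\varepsilon$ and $\sigma=\varepsilon/2$. For a small $\delta>0$ and a still smaller $\eta>0$, take

$$
A_0=\begin{pmatrix}
*&\delta\sigma&\eta^2\\
\delta(1-\sigma)&*&\eta\\
1/2&*&\eta^2
\end{pmatrix},\qquad x\propto(gu_1,\,gu_2,\,u_3)^\top .
$$

Then $\gamma_0=g$, and $x_2\to\sigma$ as $\eta\to0$. Use the six coordinates

$$
z_1=a_{12}/a^0_{12},\qquad z_2=a_{21}/a^0_{21},\qquad c_i=a_{i3}/\eta\ \ (i=1,2,3),\qquad s=a_{31}.
$$

Put $z=z_1/z_2$, $\alpha=a_{12}+a_{21}$ and $q=c_2+c_1a_{21}/a_{12}$.

*The limiting field.* By (1), in the limit $\eta=0$,

$$
w_2=\frac{\sigma z}{1-\sigma+\sigma z},\qquad y_2=\frac\sigma{w_2},\qquad y_1=zy_2,\qquad y_3=\frac{y_2}{gq}. \tag{18}
$$

Moreover $d_2=\beta(1-a_{21})\big(f(y_2)-f(y_3)\big)$, and (2) gives

$$
\begin{aligned}
\dot z_1&=\nu-(\mu+\lambda\alpha)z_1, &
\dot z_2&=\nu-(\mu+\lambda\alpha+d_2)z_2,\\
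\dot c_1&=\lambda a_{12}(c_2-c_1)-\nu c_1, &
\dot c_2&=\lambda a_{21}(c_1-c_2)+\nu-(\nu+d_2)c_2,\\
\dot c_3&=\lambda\big(sc_1+(1-s)c_2\big)-c_3+\beta\phi_3c_3 .
\end{aligned}
$$

It follows that

$$
\dot z=z\Big(d_2-\frac{\nu(z-1)}{z_1}\Big),\qquad
\dot q=\nu-(\nu+d_2)q+(q-c_2)\frac{\nu(z-1)}{z_1}. \tag{19}
$$

*Constants.* Choose $q_0\in(1/g,1)$ so close to $1/g$ that

$$
\beta\big(f(y)-f(y/(gq_0))\big)<\nu(1/q_0-1)\qquad\text{for all }y\in[\sigma,1]. \tag{20}
$$

Define

$$
d_-=\beta\nu\min_{y\in[\sigma,1]}\big(f(y)-f(y/(gq_0))\big)>0,\qquad d_+=\beta f(1),\qquad z_-=\frac\nu{2+d_+}.
$$

These constants do not depend on $\delta$ or $\eta$. Put $N=\sqrt{\nu/\delta}$ and $z_*=d_-N/(2\nu)$. Fix $\delta<\lambda\nu$ so small that

$$
\frac{\sigma z_*}{1-\sigma+\sigma z_*}>1-\frac\varepsilon2. \tag{21}
$$

*A trapping region.* Let $\mathcal K$ be the compact set defined by

$$
z\ge1,\qquad q\ge q_0,\qquad z_2\ge z_-,\qquad a_{21}\le\lambda,\qquad c_1,c_2,c_3\le2, \tag{22}
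$$

together with $a_{12}\le1$, $c_i\ge0$ and $0\le s\le1$. These last constraints hold automatically while $A\succ0$. The initial state lies in $\mathcal K$.

On $\mathcal K$, equation (18) gives $y_2\in[\sigma,1]$ and $y_3<y_2\le y_1$. Hence $d_-\le d_2\le d_+$ and $\phi_3<0$. The limiting field points strictly inward on every face in (22):

- If $z=1$, then $\dot z=d_2>0$.
- If $q=q_0$, then $\dot q\ge\nu-(\nu+d_2)q_0>0$ by (20).
- If $z_2=z_-$, then $\dot z_2\ge\nu-(1+d_+)z_->0$, because $\mu+\lambda\alpha\le1$.
- If $a_{21}=\lambda$, then $\dot a_{21}\le\nu\delta-(\mu+\lambda^2)\lambda=\nu(\delta-\lambda\nu)<0$.
- If $c_i=2$, then $\dot c_i\le-\nu<0$.

As $\eta\to0$, the true field converges to the limiting field uniformly on $\mathcal K$. So these strict inequalities persist for small $\eta$, and the solution cannot leave $\mathcal K$ while it is positive. For fixed small $\eta$, the vector $w$ is bounded away from zero on $\mathcal K$. By (4), the solution is positive and lies in $\mathcal K$ for all $t\ge0$.

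*Collapse.* Below, $o(1)$ denotes a term that vanishes with $\eta$, uniformly in time. On $\mathcal K$ we have $\alpha\le\delta z_1$. Since $\lambda\ge1/2$, we also have $\mu\le0$. Therefore, whenever $z_1\le N$,

$$
\dot z_1\ge\nu-\lambda\delta z_1^2-o(1)\ge\nu^2-o(1).
$$

For small $\eta$, it follows that $z_1\ge N$ from some time on. After that time, (19) gives $\dot z\ge d_-/2-o(1)$ whenever $z\le z_*$. Hence $z\ge z_*$ from some later time on. By (18) and (21), for small enough $\eta$,

$$
\liminf_{t\to\infty}w_2(t)>1-\varepsilon\qquad\text{and}\qquad x_2<\varepsilon .
$$

Replacing $M$ by $(1-\eta)M+\eta\mathbf 1\mathbf 1^\top/3$ leaves the limiting field unchanged. This gives the example with a positive observation matrix.

*Two individuals.* For $n=2$, define $z_1,z_2,z$ as above. Equation (2) gives, exactly,

$$
\dot z=z\big(d_2-d_1-\nu(z-1)/z_1\big),\qquad z(0)=1.
$$

Label the individuals so that $y_1/y_2=z/\gamma_0$. By (3), $\dot z>0$ when $z<1$ and $\dot z<0$ when $z>\gamma_0$. So $z(t)\in[1,\gamma_0]$, and $\gamma(t)=\gamma_0/z(t)\le\gamma_0$. ∎
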